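# The Price of Commitment in Online Optimization: Order-Tight Bounds for Committed Horizon Control

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online convex optimization with switching costs and noisy predictions. Committed Horizon Control (CHC) plans $w$ steps ahead and commits to $v$ of them. Its extremes are Receding Horizon Control (RHC, $v=1$) and Averaging Fixed Horizon Control (AFHC, $v=w$). Existing advice on choosing $v$ comes from comparing upper bounds.

We determine the worst-case expected competitive difference per step of CHC, up to absolute constant factors, for every $v\le w$, every strong convexity modulus $m\ge0$, and every profile of prediction error variances. The worst case ranges over all dimensions, norms, noise models with that profile, and costs that are convex and Lipschitz in the predicted parameter. For $m=0$, the known bound has the right order at every commitment level. For $m>0$ it can be polynomially loose, and the true order depends on how much forecasts are *revised* between plans. For example, suppose that $m>0$, the bound on the diameter of the action set is not too small, and the error variance grows linearly with lead time. At a small noise level $\varepsilon$, optimally tuned RHC, AFHC and CHC then lose $\Theta(\varepsilon^{1/2})$, $\Theta(\varepsilon^{2/3})$ and $\Theta(\varepsilon^{4/5})$ per step in the worst case.

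## 1. INTRODUCTION

In online convex optimization (OCO) with switching costs, a decision maker pays a convex cost for each action and a further charge for changing it. Applications such as data center provisioning also supply forecasts of future costs. These forecasts improve over time, but a controller that acts on every update may spend heavily on switching.

**Commitment.** Chen, Comden, Liu, Gandhi and Wierman [1] introduced CHC to manage this tradeoff. A planner optimizes over a window of $w$ steps and executes the first $v$, and CHC averages $v$ staggered planners. Theorem 1 of [1] bounds the expected excess cost per step over the offline optimum by

$$\frac{2\beta D}{v}+\frac{2G}{v}\sum_{k=0}^{v-1}\|f_k\|. \tag{1}$$

Here $\beta$ is the price of switching, $D$ is the diameter of the action set, $G$ is the Lipschitz constant of the cost in the predicted parameter, and $\|f_k\|$ is the root-mean-square error of a forecast made $k+1$ steps ahead. For $m$-strongly convex costs, Theorem 6 of [1] replaces $\beta D$ by $\beta^2/m$. Commitment levels are then recommended by minimizing these bounds.

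Without lower bounds, we do not know whether the recommendations describe the algorithms or only their analysis. Moreover, $w$ does not appear in (1). CHC receives the same guarantee as AFHC with its window cut to $v$, so the bound gives no reason to plan further than one commits.

**Contributions of this paper.** We address both issues by finding the worst-case order of every CHC policy in terms of the parameters used in [1].

- We prove upper and lower bounds that match up to absolute constants for all $v,w,\beta,D,G,m$ and all error profiles (Theorem 1).
- Without strong convexity, (1) is tight up to a constant for every $v$, $w$ and profile. The uncommitted part of the window does not improve the worst-case order (Corollary 3).
- For every profile, AFHC with a suitably shortened window is as good as RHC in the worst case, up to a constant (Corollary 4).
- When $m>0$ and $D\ge\beta/m$, intermediate commitment can beat both extremes by an unbounded factor, even after their windows are tuned (Corollaries 5 and 6). Under i.i.d. noise, where the bounds of [1] select AFHC, full commitment is within a constant factor of the worst choice.

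The general lower bound chooses the dimension, the norm and a matrix-valued noise filter. It therefore limits every guarantee stated in the parameters of [1], but it need not be attained in a given dimension or by a given filter. With exact predictions we also prove a matching lower bound for Euclidean least-squares costs (Theorem 7). All our lower bounds concern CHC policies.

## 2. PROBLEM FORMULATION

We use the model of [1].

### 2.1 OCO with switching costs

Let $F\subset\mathbb R^n$ be compact and convex, with diameter at most $D$ in a norm $\|\cdot\|$. Fix $x_0\in F$ and write $\Delta x_t=x_t-x_{t-1}$. A trajectory in $F$ costs

$$\sum_{t=1}^T\big[h(x_t,y_t)+\beta\|\Delta x_t\|\big].$$

The function $h:F\times\mathbb R^d\to\mathbb R_+$ is continuous. In $y$ it is convex and $G$-Lipschitz for the Euclidean norm. In $x$ it is $m$-strongly convex: for $\theta\in[0,1]$,

$$h(\theta x+(1-\theta)x',y)\le\theta h(x,y)+(1-\theta)h(x',y)-\tfrac m2\theta(1-\theta)\|x-x'\|^2 .$$

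We take $\beta,D,G>0$ and $m\ge0$, so that $m=0$ is ordinary convexity.

The results of [1] allow $\alpha$-Hölder dependence on $y$, meaning $|h(x,y)-h(x,y')|\le G\|y-y'\|_2^\alpha$. A convex function on $\mathbb R^d$ with sublinear growth is constant, so $\alpha=1$ is the only nondegenerate case under convexity in $y$. Our upper bound does not need that convexity, and we state it for all $\alpha\in(0,1]$.

### 2.2 Modeling prediction noise

Following [2], the forecast of $y_t$ at time $\tau$ is

$$y_{t|\tau}=\hat y_t+\sum_{s=1}^{\min(\tau,t)}f(t-s)e(s),\qquad y_t=y_{t|t}. \tag{2}$$

The innovations $e(s)$ are centered and uncorrelated, with covariance $R_e\succ0$, and $f(0)=I$. The action $x_t$ is chosen before $e(t)$ is seen.

The *profile* of the noise is the sequence $\phi_k\ge0$ given by $\phi_k^2=\operatorname{tr}(R_ef(k)^\top f(k))$. We write $\sigma=\phi_0>0$. The profile carries the same information as the error sizes in (1), since $\|f_k\|^2=\sum_{j\le k}\phi_j^2$.

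For a commitment level $v$, define

$$\rho_k=\Big(\sum_{j=\max(0,k-v+1)}^{k}\phi_j^2\Big)^{1/2}. \tag{3}$$

This is the root-mean-square *revision*, over the next $v$ steps, of a forecast that currently looks $k+1$ steps ahead. For $k<v$ the truth is revealed during those steps, and $\rho_k=\|f_k\|$. For larger $k$, the revision can be much smaller than the error.

### 2.3 The competitive difference

Let $OPT$ be the best trajectory in hindsight. Fix $\beta,D,G,m$ and a profile $\phi$.

**Definition 1.** The worst-case competitive difference per step of CHC is

$$\mathcal R(v,w)=\sup\ \limsup_{T\to\infty}\ \frac1T\sup_{\hat y}\ \mathbb E\big[\mathrm{cost}(CHC(v,w))-\mathrm{cost}(OPT)\big].$$

The outer supremum is over all dimensions, norms, sets $F$, starting points and costs as in Section 2.1, and over all noise models (2) with profile $\phi$.

We write $A\asymp B$ when $A/B$ lies between two positive absolute constants.

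## 3. ALGORITHM DESIGN

### 3.1 Earlier algorithms and bounds

Lin et al. [8] introduced AFHC. They also showed that with several server types, the competitive ratio of RHC need not approach one as its window grows. Chen et al. [2] analyzed AFHC under (2), and [1] extended the analysis to CHC. Wang et al. [11] balance forecast uncertainty against switching by choosing a planning window in a combinatorial setting.

Later work obtains regret that decays exponentially in the window for strongly convex stage costs and *smooth* switching costs [7, 10]. Li and Li [6] treat noisy predictions in that setting and prove a lower bound for a special case. These results exclude switching costs given by a norm. Other regret bounds for predictive control assume summable perturbation estimates for the planner [9], as do recent upper bounds for reusing a plan over several steps [3]. We make no such assumption.

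The closest precedent for a benefit from partial commitment is due to Grüne, Pannek, Seehafer and Worthmann [4]. They study deterministic stabilization under a controllability assumption. Without a terminal weight, their suboptimality estimate is symmetric in the numbers of applied and discarded controls, and it can be best when half the plan is applied. Our i.i.d. formula has a similar symmetry.

We know of no earlier matching bounds for CHC across commitment levels.

### 3.2 Committed Horizon Control

**Algorithm 1 (CHC$(v,w)$ [1]).** Maintain $v$ planners, all starting at $x_0$. For each integer $-v<\tau<T$, put $a=\max(\tau,0)$. Planner $\tau\bmod v$ starts from its own action at time $a$ and computes a *plan* minimizing

$$\sum_{t=a+1}^{\min(\tau+w,T)}\big[h(x_t,y_{t|\tau})+\beta\|\Delta x_t\|\big].$$

It commits to the actions with $t\le\tau+v$. At each time, CHC plays the average of the $v$ committed actions.

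Our results hold however ties between optimal plans are broken.

## 4. AVERAGE-CASE ANALYSIS

The characterization uses two quantities:

$$\kappa(\ell)=\min\Big\{\beta D,\ \frac{\beta^2}{m\ell}\Big\},\qquad N(u)=G\sum_{k=0}^{u-1}\rho_k .$$

When $m=0$, we read $\beta^2/m$ as $\infty$. The first quantity prices a plan whose forecasts are reliable for $\ell-1$ steps past its commitment. The second prices the revisions to its first $u$ forecasts. Proofs are in Appendix B.

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, for all parameters in Definition 1 and all $1\le v\le w$,*

$$c_0B(v,w)\le\mathcal R(v,w)\le8B(v,w),$$

*where*

$$B(v,w)=\frac1v\min_{v\le u\le w}\big[\kappa(u-v+1)+N(u)\big]. \tag{4}$$

*The lower bound holds even if the innovations are required to be bounded and i.i.d.*

The depth $u$ belongs only to the analysis. Forecasts beyond it may be arbitrarily poor, although the planner uses them. In particular, lengthening the window at a fixed commitment level never raises $\mathcal R$ by more than a constant factor.

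The upper bound has an explicit form for finite horizons. Let

$$\bar\kappa(\ell)=\min\Big\{2\beta D,\ \frac{8\ell}{(\ell+1)^2}\frac{\beta^2}m\Big\}\le8\kappa(\ell).$$

**Theorem 2.** *Let $h$ be $m$-strongly convex in $x$ and $\alpha$-Hölder in $y$ with constant $G$, where $0<\alpha\le1$. Under (2), for every $T$ and every $v\le u\le w$,*

$$\mathbb E\,\mathrm{cost}(CHC)-\mathbb E\,\mathrm{cost}(OPT)\le\frac Tv\Big[\bar\kappa(u-v+1)+2G\sum_{k=0}^{u-1}\rho_k^\alpha\Big].$$

The choice $u=v$ recovers Theorems 1 and 6 of [1]. It also gives a factor $1/v$ on the noise term that is absent from the printed statement of the latter.

As in [1], the proof changes an optimal trajectory into the planner's trajectory one commitment at a time. We add two steps. The trajectories are joined gradually over the uncommitted part of the window. The data are also changed one revision at a time, so that an error shared by many plans is not charged to each of them.

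The lower bound combines three constructions. The first charges for errors within the commitment. The second offers a reward whose later penalty is hidden from planners with old forecasts. The third leads every planner through a chain of states, each of which is revealed to be bad just before a cheap move to the next becomes available.

**Convex costs.** If $m=0$, then $\kappa$ is constant and $u=v$ minimizes (4).

**Corollary 3.** *If $m=0$, then for every profile and all $v\le w$,*

$$\mathcal R(v,w)\asymp\frac{\beta D}v+\frac Gv\sum_{k=0}^{v-1}\|f_k\|.$$

For general convex costs, minimizing (1) thus selects a commitment level whose worst case is optimal up to a constant.

**Comparing tuned policies.** Suppose forecasts are available for $w$ steps, and allow AFHC to ignore the later ones.

**Corollary 4.** *For every $m\ge0$, every profile and every $w$,*

$$\begin{aligned}
\mathcal R(1,w)&\asymp\min_{1\le u\le w}\Big[\kappa(u)+G\sum_{k<u}\phi_k\Big],\\
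\min_{1\le u\le w}\mathcal R(u,u)&\asymp\min_{1\le u\le w}\Big[\frac{\kappa(1)}u+G\Big(\sum_{k<u}\phi_k^2\Big)^{1/2}\Big],\\
\min_{1\le v\le w}\mathcal R(v,w)&\asymp\min_{1\le u\le w}\Big[\frac{\kappa(u)}u+G\Big(\sum_{k<u}\phi_k^2\Big)^{1/2}\Big].
\end{aligned}$$

*The last order is attained by $v=\lceil u/2\rceil$, where $u$ minimizes the last right-hand side.*

Since $\kappa(u)\le\kappa(1)\le u\kappa(u)$, each right-hand side is at most the one above it. RHC pays the $\ell_1$ norm of the profile, while the other two pay its $\ell_2$ norm. AFHC loses the benefit of uncommitted lookahead, which partial commitment retains.

**Short range and exponentially decaying correlation.** For the rest of this section, assume $m>0$ and $D\ge\beta/m$, and put $K=\beta^2/m$. Then $\kappa(\ell)=K/\ell$.

**Corollary 5.** *Assume $m>0$ and $D\ge\beta/m$. Let $\phi_k=\sigma$ for $k<L$ and $\phi_k=0$ otherwise, where $L\in\{1,2,\dots,\infty\}$. With $a=G\sigma\sqrt{\min(v,L)}$,*

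$$\mathcal R(v,w)\asymp\frac K{v(w-v+1)}+a+\frac1v\min\{\sqrt{Ka},\,La\}. \tag{5}$$

*The same formula holds for $\phi_k=\sigma\eta^k$, where $0<\eta<1$, with $L=\lfloor1/(1-\eta)\rfloor$.*

**i.i.d. prediction noise.** Taking $L=1$ gives

$$\mathcal R(v,w)\asymp\frac{\beta^2}{m\,v(w-v+1)}+G\sigma. \tag{6}$$

Corollary 2 of [1], carried to strongly convex costs by footnote 2 there, selects $v=w$. The right side of (6) is *largest* at $v=1$ and $v=w$. If $G\sigma\le K/w^2$, both extremes are worse than $v=\lceil w/2\rceil$ by a factor of order $w$.

**Long range correlation.** When the error variance keeps growing, the three policies have three different exponents.

**Corollary 6.** *Assume $m>0$, $D\ge\beta/m$, $\phi_k=\sigma$ for all $k$, and $\varepsilon=G\sigma/K\le1$. Then*

$$\inf_w\mathcal R(1,w)\asymp K\varepsilon^{1/2},\qquad \inf_w\mathcal R(w,w)\asymp K\varepsilon^{2/3},\qquad \inf_{v\le w}\mathcal R(v,w)\asymp K\varepsilon^{4/5}.$$

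*The last infimum is over both $v$ and $w$. Its order is attained by $v=\lceil\varepsilon^{-2/5}\rceil$ and any $w\ge2v$.*

## 5. BOUNDS FOR LEAST-SQUARES COSTS

The lower bound in Theorem 1 uses specially built norms and costs. The dependence on $v$ and $w$ in (6) already occurs for ordinary tracking.

**Theorem 7.** *Let $h(x,y)=\frac m2\|x-y\|_2^2$ with $m>0$, let the switching norm be Euclidean, and let predictions be exact. For every compact convex $F$ and every sequence $y$,*

$$\mathrm{cost}(CHC)-\mathrm{cost}(OPT)\le\frac{8\beta^2T}{m\,v(w-v+1)}.$$

*For every $v\le w$ there are a periodic sequence $y$ and a set $F$, either an interval or a ball in $\mathbb R^w$, such that*

$$\mathrm{cost}(CHC)-\mathrm{cost}(OPT)\ge\frac{\beta^2T}{960\,m\,v(w-v+1)}-O(1).$$

Here and below, $O(1)$ is bounded independently of $T$.

The two ends of the commitment range fail for different reasons. For small $v$, each new window makes an immediate move look profitable, and the planner keeps changing direction. For $v$ near $w$, it commits to moves whose reversal lies just beyond its window.

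## 6. CONCLUDING REMARKS

Theorem 1 shows how far the expected-cost bounds of [1] can be improved in terms of their own parameters. The convex bound can gain at most a constant factor. The strongly convex bound can gain a polynomial factor, and the improvement changes which commitment level should be chosen.

We have not optimized the constant $c_0$. Our results also do not determine the worst case in a fixed action dimension or for a prescribed filter, such as a scalar filter with Gaussian innovations. Such restrictions may permit smaller bounds.

## 7. REFERENCES

[1] N. Chen, J. Comden, Z. Liu, A. Gandhi, and A. Wierman. Using predictions in online optimization: Looking forward with an eye on the past. In *Proc. ACM SIGMETRICS*, 2016.

[2] N. Chen, A. Agarwal, A. Wierman, S. Barman, and L. L. H. Andrew. Online convex optimization using predictions. In *Proc. ACM SIGMETRICS*, 2015.

[3] Y. Cheng et al. AdaReP: Adaptive re-planning under model mismatch for neural world-model predictive control. arXiv:2606.23079, 2026.

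[4] L. Grüne, J. Pannek, M. Seehafer, and K. Worthmann. Analysis of unconstrained nonlinear MPC schemes with time varying control horizon. arXiv:1006.2529, 2010.

[5] D. C. Heath and P. L. Jackson. Modeling the evolution of demand forecasts with application to safety stock analysis in production/distribution systems. *IIE Transactions*, 26(3), 1994.

[6] Y. Li and N. Li. Leveraging predictions in smoothed online convex optimization via gradient-based algorithms. In *Proc. NeurIPS*, 2020.

[7] Y. Li, G. Qu, and N. Li. Online optimization with predictions and switching costs: Fast algorithms and the fundamental limit. arXiv:1801.07780, 2018.

[8] M. Lin, Z. Liu, A. Wierman, and L. L. H. Andrew. Online algorithms for geographical load balancing. In *Proc. IGCC*, 2012.

[9] Y. Lin, Y. Hu, G. Qu, T. Li, and A. Wierman. Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity. In *Proc. NeurIPS*, 2022.

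[10] S. Senapati, A. Shenai, and K. Rajawat. Proximal algorithms for smoothed online convex optimization with predictions. arXiv:2212.04459, 2022.

[11] K. Wang, Z. Song, G. Theocharous, and S. Mahadevan. Smoothed online combinatorial optimization using imperfect predictions. In *Proc. AAAI*, 2023.

## APPENDIX

## A. SETUP FOR THE LOWER BOUNDS

### A.1 A noise model with a given profile

Let $\mathbf 1_j$ denote the $j$th standard basis vector. For any $d>w$, let the $e(s)$ be independent and uniform on $\{\pm\sigma/\sqrt d\}^d$. Set $f(0)=I$ and

$$f(k)=\frac{\sqrt d\,\phi_k}{\sigma}\,\mathbf 1_{\min(k,w)}\mathbf 1_1^\top\qquad(k\ge1).$$

Then $R_e=(\sigma^2/d)I$, and the profile is exactly $\phi$.

We always take the first $w$ coordinates of $\hat y_t$ to be zero, and our costs ignore coordinate $w$. For $\tau<t$, let $z_{t|\tau}$ consist of the first $w-1$ coordinates of $y_{t|\tau}$. Using superscripts for coordinates, we have

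$$|z^k_{t|\tau}|=\begin{cases}\phi_k,&1\le t-k\le\tau,\\0,&\text{otherwise.}\end{cases} \tag{7}$$

For $\tau<t$, the coordinates of $y_{t|\tau}$ beyond $w$ equal those of $\hat y_t$. Also, $\|y_t-y_{t|t-1}\|_2=\sigma$.

### A.2 Time-varying costs

It is convenient to let the costs vary with time. A *template* of period $P$ consists of:

- a compact convex set $X$ of Euclidean diameter at most $D/2$, with a starting point;
- $P$-periodic seminorms $|\cdot|_t\le\|\cdot\|_2$;
- $P$-periodic functions $g_t(\xi,z)$ that are affine in $\xi$ and, for each $\xi\in X$, convex and $G/2$-Lipschitz in $z$.

Step $t$ costs

$$g_t(\xi_t,z)+m\|\xi_t\|_2^2+\beta|\Delta\xi_t|_t.$$

A plan issued at $\tau$ uses $z=z_{t|\tau}$. Actual costs are evaluated at $z=z_{t|t-1}$. The template has *gap* $\gamma$ if CHC always pays at least $\gamma T-O(1)$ more than the best trajectory.

**Lemma 8.** *If some template has gap $\gamma$, then $\mathcal R(v,w)\ge\gamma-2G\sigma$.*

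*Proof.* Use actions $x=(\xi,b)\in X\times[0,D/2]^P$ and the norm

$$\|(\xi,b)\|=\max\Big\{\|\xi\|_2,\ \max_{j\in\mathbb Z_P}\big(|b^j|+|\xi|_j\big)\Big\}.$$

The diameter is at most $D$. Since $\|x\|^2\le2\|x\|_2^2$, the function $m\|x\|_2^2$ is $m$-strongly convex in this norm.

Start from $b_0=\bar b_0=0$. Obtain $\bar b_t$ from $\bar b_{t-1}$ by flipping coordinate $t\bmod P$ between $0$ and $D/2$. This path has period $2P$. Along it,

$$\|(\Delta\xi_t,\Delta\bar b_t)\|=D/2+|\Delta\xi_t|_t, \tag{8}$$

because every other term in the maximum is at most $\|\Delta\xi_t\|_2\le D/2$.

Write $y=(z,y^w,\chi)$ with $\chi\in\mathbb R^{2P}$, and use the noise of Section A.1. Fix $Q>2\beta+mDP$, and let

$$h(x,y)=m\|x\|_2^2+\max\Big\{0,\ \max_{j\in\mathbb Z_{2P}}\Big[g_j(\xi,z)+Q\|b-\bar b_j\|_\infty+\tfrac G2\chi^j\Big]\Big\}.$$

This cost satisfies Section 2.1. Give $\hat y_t$ the component $\chi=M\mathbf 1_{t\bmod2P}$. The forecasts $z_{t|\tau}$ take finitely many values. Hence, for large $M$, the index $j=t\bmod2P$ attains both maxima at every action and every forecast $y_{t|\tau}$ with $\tau<t$.

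Consider a plan that starts on $\bar b$. Replacing its $b$-component by $\bar b$ raises its switching and quadratic costs by at most

$$(2\beta+mDP)\sum_t\|b_t-\bar b_t\|_\infty,$$

and saves $Q$ times the same sum. By induction, every planner follows $\bar b$. By (8), its $\xi$-component solves the template's planning problem.

When costs are evaluated at $y_{t|t-1}$, CHC therefore loses at least $\gamma T-O(1)$. Passing to $y_t$ changes the cost of any trajectory by at most $G\sigma T$. ∎

## B. PROOF OF ANALYTIC RESULTS

### B.1 Proof of Theorem 2

We first bound the loss from one commitment. The quadratic cutoff in the proof is the device familiar from Caccioppoli-type energy estimates.

**Lemma 9.** *Let $0\le a<c\le b<T$ and $\ell=b-c+1$. Fix $x_a$, and let*

$$C(x)=\sum_{t=a+1}^T\big[g_t(x_t)+\beta\|\Delta x_t\|\big],$$

*where each $g_t$ is $m$-strongly convex. Let $p$ be an optimal plan from $x_a$ for a problem with the same switching cost, whose horizon reaches $b$ and whose stage costs equal $g_t$ through time $b$. For every trajectory $q$ from $x_a$, there is a trajectory $q'$ that agrees with $p$ through time $c$ and satisfies $C(q')\le C(q)+\bar\kappa(\ell)$.*

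*Proof.* Put $\theta_t=1$ for $t\le c$ and $\theta_t=0$ for $t>b$. In between, put

$$\theta_{b+1-j}=\frac{j(j+1)}{\ell(\ell+1)}\qquad(1\le j\le\ell).$$

For $t\le b$ and $0<s\le1$, define

$$\delta_t=p_t-q_t,\qquad q'_t=q_t+\theta_t\delta_t,\qquad p^s_t=p_t-s\theta_t\delta_t.$$

After $b$, let $q'=q$ and $p^s=p$. Both are feasible by convexity of $F$. Set

$$\Gamma=\sum_{t=a+1}^b\theta_t\big[g_t(p_t)+\beta\|\Delta p_t\|-g_t(q_t)-\beta\|\Delta q_t\|\big],\qquad W=\beta\sum_{t=c}^b(\theta_t-\theta_{t+1})\|\delta_t\|.$$

For $a<t\le b$,

$$\Delta q'_t=(1-\theta_t)\Delta q_t+\theta_t\Delta p_t-(\theta_{t-1}-\theta_t)\delta_{t-1},$$

while $\Delta q'_{b+1}=\Delta q_{b+1}-\theta_b\delta_b$. Strong convexity and the triangle inequality give

$$C(q')-C(q)\le\Gamma+W.$$

Apply the same calculation to $p^s$ in the planning problem, now keeping the strong convexity term. Optimality of $p$ gives, after division by $s$,

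$$0\le-\Gamma+W-\frac m2\sum_{t=a+1}^b\theta_t(1-s\theta_t)\|\delta_t\|^2 .$$

This also holds if the plan ends at $b$, since the last term of $W$ is nonnegative. Let $s\to0$ and add the two inequalities:

$$C(q')-C(q)\le\sum_{t=c}^b\Big[2\beta(\theta_t-\theta_{t+1})\|\delta_t\|-\frac m2\theta_t\|\delta_t\|^2\Big].$$

The right side is at most $2\beta D$. If $m>0$, maximizing each term over $\|\delta_t\|$ also bounds it by

$$\frac{2\beta^2}m\sum_{t=c}^b\frac{(\theta_t-\theta_{t+1})^2}{\theta_t}=\frac{2\beta^2}m\sum_{j=1}^\ell\frac{4j}{(j+1)\ell(\ell+1)}\le\frac{8\ell}{(\ell+1)^2}\frac{\beta^2}m.\qquad∎$$

We now account for the noise through successive revisions, a view of forecasts that is standard in inventory theory [5].

Fix a realization and a planner. Let its planning times be $\tau_i=\tau_0+iv$, where $-v<\tau_0\le0$. Let $I$ be the first index with $\tau_I\ge T$. For $1\le t\le T$, let $\iota(t)$ be the first $i\ge0$ with $t\le\tau_i+u$, and define

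$$y^{[i]}_t=y_{t|\tau_{\max(i,\iota(t))}}.$$

Let $C_i$ be the total cost under the data $y^{[i]}$. Then $C_I$ is the true cost. On $(\tau_i,\tau_i+u]$, the data $y^{[i]}$ are the forecasts issued at $\tau_i$. Outside that interval, $y^{[i+1]}=y^{[i]}$. Hence, on every trajectory,

$$|C_{i+1}-C_i|\le E_i:=G\sum_{t\in(\tau_i,\tau_i+u]\cap[1,T]}\|y_{t|\tau_i+v}-y_{t|\tau_i}\|_2^\alpha .$$

Let $\Phi_i$ be the minimum of $C_i$ over trajectories that agree with the planner through time $\tau_i$. Then $\Phi_I$ is the planner's cost, and

$$\Phi_0\le\mathrm{cost}(OPT)+\sum_{i<I}E_i.$$

If $\tau_i+u<T$, apply Lemma 9 with $a=\max(\tau_i,0)$, $c=\tau_i+v$ and $b=\tau_i+u$. Changing the data afterwards gives

$$\Phi_{i+1}\le\Phi_i+\bar\kappa(u-v+1)+E_i.$$

If $\tau_i+u\ge T$, the plan itself attains $\Phi_i$, so the same inequality holds without $\bar\kappa$.

Sum over $i$ and average over the planners. By convexity, CHC costs at most their average. Across all planners, at most $T$ planning times satisfy $\tau+u<T$. Therefore

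$$\mathrm{cost}(CHC)-\mathrm{cost}(OPT)\le\frac Tv\bar\kappa(u-v+1)+\frac{2G}v\sum_{t=1}^T\sum_{k=0}^{u-1}\|y_{t|t-k-1+v}-y_{t|t-k-1}\|_2^\alpha. \tag{9}$$

The innovations are uncorrelated, so by (2) and (3) the revision indexed by $(t,k)$ has second moment at most $\rho_k^2$. Jensen's inequality completes the proof. ∎

### B.2 Proof of Theorem 1

The upper bound is Theorem 2 with $\alpha=1$. For the lower bound, write $\mathcal R=\mathcal R(v,w)$ and set $N(w+1)=\infty$. This convention treats the end of the window as an unlimited revision.

**Lemma 10.** *$v\mathcal R\ge N(v)/2$.*

*Proof.* Use Section A.1 with $d=w+1$ and $\hat y=0$. Let $\Pi$ delete coordinate $w$. The possible values of $\Pi y_{t|\tau}$, including the true values, form a finite set $Z$. For small $r>0$, take the Euclidean norm and

$$F=\Big\{x\in\mathbb R_+^Z:\sum_{\zeta\in Z}x^\zeta=r\Big\},\qquad h(x,y)=H(x,y)+\frac m2\|x\|_2^2,$$

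where

$$H(x,y)=\frac Gr\sum_{\zeta\in Z}x^\zeta\|\Pi y-\zeta\|_2.$$

A trajectory that always uses the vertex matching its data pays at most $\eta=\sqrt2\beta r+mr^2/2$ per step. Thus $\mathrm{cost}(OPT)\le\eta T$, and a plan issued at $\tau$ has $H(x_t,y_{t|\tau})\le w\eta$ at each of its steps. By the triangle inequality,

$$H(x_t,y_t)\ge G\|\Pi(y_t-y_{t|\tau})\|_2-w\eta.$$

For $t\ge v$, the planners use $\tau=t-k-1$ with $k=0,\dots,v-1$. The projected error is then a sum of two independent centered vectors. One is $\Pi e(t)$, whose norm is at least $\sigma/\sqrt2$. The other has norm $(\|f_k\|^2-\sigma^2)^{1/2}$. By conditional Jensen, the expected norm of the sum is at least the larger of the two, and hence at least $\|f_k\|/2$.

Since $H$ is linear in $x$, averaging the planners gives $\mathcal R\ge N(v)/(2v)-(w+1)\eta$. Let $r\to0$. ∎

Because $N(v)\ge vG\sigma$, Lemma 10 gives $G\sigma\le2\mathcal R$. By Lemma 8, every template gap satisfies

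$$\gamma\le5\mathcal R. \tag{10}$$

Both templates below have $|\cdot|_0=0$. Movement into a new period is free, so every planning problem separates across periods. We describe one period in local time $0,\dots,P-1$.

**Lemma 11.** *For $v<u\le w+1$ and $\ell=u-v$,*

$$5v\mathcal R\ge\frac{\min(\ell,v)}{576\,\ell}\min\{\kappa(\ell),\,N(u)-N(v)\}.$$

*Proof.* Define $r$ by $48\beta r=\min\{\kappa(\ell),N(u)-N(v)\}$. We may assume $r>0$. Take $P=3\ell$ and $X=[0,r]$, starting at $0$. Use the absolute value as the seminorm at nonzero local times. Set

$$g_0=-\frac\beta4\xi,\qquad g_t=\frac\beta{2\ell}A(z)\,\xi\quad(2\ell\le t<3\ell),$$

and $g_t=0$ otherwise. If $u=w+1$, put $A=1$. If $u\le w$, put

$$A(z)=\|(z^1,\dots,z^{u-1})\|_2/S,\qquad S=\|(\phi_1,\dots,\phi_{u-1})\|_2.$$

In the latter case, $\rho_k\le S$ for $v\le k<u$, so $\beta r\le G\ell S$. Thus each $g_t$ is $G/2$-Lipschitz in $z$. We also have $r\le D/2$ and $2mrP\le\beta/8$.

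Let $\nu=\min(\ell,v)$. The plans issued at local times $\tau=-v,\dots,-v+\nu-1$ belong to distinct planners, and each commits to time $0$. For $t\ge2\ell$ they have $t-\tau\ge u+1$. They therefore see no penalty in this period: either $A=0$ by (7), or $t$ is outside the window.

Replacing such a plan within this period by the constant $\xi_0$ saves $\beta$ per unit of total variation. It adds at most $\beta/8$ per unit in quadratic cost. The plan is therefore constant. Its objective has slope at most $-\beta/4+\beta/8<0$ in that constant, so the plan equals $r$. Consequently CHC has $\xi_0\ge\nu r/v$.

After the first $w$ steps, actual costs have $A=1$. A trajectory with total variation $V$ inside a period then pays at least

$$-\frac\beta4\xi_0+\frac\beta2(\xi_0-V)+\beta V\ge\frac\beta4\xi_0$$

in that period. The zero trajectory pays nothing. The template thus has gap $\nu\beta r/(12\ell v)$, and (10) applies. ∎

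Lemma 11 weakens when $\ell\gg v$. In that range we must mislead each planner many times per window. The next construction is in the spirit of the rotating-server example against RHC in [8] and [1, Appendix A]. Here the moves can be triggered by revisions with an arbitrary profile, and they survive strong convexity.

**Lemma 12.** *For $12v\le u\le w+1$,*

$$5v\mathcal R\ge\frac1{1536}\min\{\kappa(u),\,N(u)-N(2v)\}.$$

*Proof.* Define $r$ by $48\beta r=\min\{\kappa(u),N(u)-N(2v)\}$, and again assume $r>0$. Let $J=\lfloor u/v\rfloor\ge12$ and $P=2Jv+u$. Then $P\le\min\{3u,4Jv\}$, and so $2mrP\le\beta/8$. Take

$$X=\Big\{\xi\in\mathbb R_+^{J+1}:\sum_i\xi^i=r\Big\},$$

which has diameter $\sqrt2r\le D/2$. Call $r\mathbf 1_i$ *state $i$*, and start in state $1$.

*Switching costs.* Put $t_i=2iv$. At time $t_i$, for $1\le i\le J$, use

$$|\zeta|_{t_i}=\min_{a\in\mathbb R}\Big\{\frac{|a|}4+\|\zeta-a(\mathbf 1_{i+1}-\mathbf 1_i)\|_2\Big\}. \tag{11}$$

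At the other nonzero local times, use the Euclidean norm. Moving mass $a\ge0$ from coordinate $i$ to coordinate $i+1$ at time $t_i$ costs exactly $\beta a/4$.

*Stage costs.* Let $g_0=2\beta(r-\xi^1)$. For $t\ge1$, let $g_t=\sum_{i\le J}\pi_{i,t}(z)\xi^i$, with penalties defined as follows. Put $s_i=t_{i-1}+1$. If $u\le w$, set

$$\pi_{i,s_i+k}(z)=\frac{\beta G\,\|(z^{k-v+1},\dots,z^k)\|_2}{2\,(N(u)-N(2v))}\qquad(2v\le k<u).$$

If $u=w+1$, set $\pi_{i,s_i+w}=\beta/2$. All other penalties vanish. Every penalty falls inside the period. Since $\sum_i\xi^i=r$, the choice of $r$ makes $g_t$ $G/2$-Lipschitz in $z$.

When $u\le w$, the penalties on coordinate $i$ read exactly the innovations at times $s_i,\dots,s_i+v-1=t_i-v$. Once these are known, (7) shows that the displayed norm equals $\rho_k$. In both cases, the penalties on coordinate $i$ seen by a plan issued at local time $\tau$ have three properties:

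- (a) They are nonnegative, occur after $t_i$, and sum to at most $\beta/2$.
- (b) They vanish if $\tau<s_i$.
- (c) They sum to exactly $\beta/2$ if $t_i-v\le\tau<t_i$.

For (c), note that the last penalty lies in the window, because $s_i+u-1\le\tau+w$.

*The shape of a plan.* Every plan covering local time $0$ is in state $1$ at that time. Indeed, $\|\xi_0-r\mathbf 1_1\|_2\le\sqrt2(r-\xi_0^1)$. Moving $\xi_0$ alone to state $1$ therefore adds at most $\sqrt2(\beta+2mr)(r-\xi_0^1)$, which is less than the saving in $g_0$ unless $\xi_0$ is already there.

Now suppose a plan starts in state $i\le J$ at a time $\tau\in[t_{i-1},t_i)$. We claim that its only possible move in the rest of the period transfers mass from $i$ to $i+1$ at time $t_i$.

Take any candidate plan $\xi$. At each time $t_j$ that it covers, with $i\le j\le J$, use a minimizer in (11) to write

$$\Delta\xi_{t_j}=a_j(\mathbf 1_{j+1}-\mathbf 1_j)+\zeta_{t_j}.$$

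At other times put $\zeta_t=\Delta\xi_t$. Let $V=\sum_t\|\zeta_t\|_2$ and $V'=\sum_{j>i}|a_j|$.

Let $\tilde\xi$ make only the transfer at $t_i$, with $a_i$ clipped to $[0,r]$. Every coordinate of $\xi_t$ lies in $[0,r]$, so clipping does not increase the distance to $\xi_t$ in any coordinate. Later transfers do not affect coordinate $i$. Hence

$$|\xi_t^i-\tilde\xi_t^i|\le V,\qquad\|\xi_t-\tilde\xi_t\|_2\le V+\sqrt2V'.$$

Passing to $\tilde\xi$ saves at least $\beta V+\beta V'/4$ in switching costs. Penalties on coordinates below $i$ do not rise, since $\tilde\xi$ vanishes there. Penalties on coordinates above $i$ are absent by (b). By (a) and the bound $2mrP\le\beta/8$, the net saving is at least

$$\beta V+\frac\beta4V'-\frac\beta2V-\frac\beta8(V+\sqrt2V').$$

This is positive unless $V=V'=0$, which proves the claim.

The same comparison covers the two remaining kinds of plan. A plan issued in the preceding period stays in state $1$ from time $0$ until its commitment ends, which is before $t_1$. A plan starting in state $J+1$ at a time $\tau\ge t_J$ stays there for the rest of the period.

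*The executed trajectory.* A plan issued at $\tau\in[t_{i-1},t_i-v)$ commits only to times before $t_i$, so it executes no move. A plan issued at $\tau\in[t_i-v,t_i)$ satisfies (c). Its objective has slope at most

$$\beta/4-\beta/2+\beta/8<0$$

in the transferred mass, so it transfers all of it. Its commitment ends before $t_{i+1}$.

By induction, every planner moves from state $i$ to state $i+1$ at time $t_i$, for each $i\le J$. Their average does the same. CHC therefore pays at least $J\beta r/4+mr^2P$ per period.

A comparator can be in state $1$ at time $0$ and in state $J+1$ afterwards. It pays at most $\sqrt2\beta r+mr^2P$. Since $J\ge12$, the difference is at least $J\beta r/8$. As $P\le4Jv$, the template has gap $\beta r/(32v)$, and (10) applies. ∎

**Combining the constructions.** Let $Y=vB(v,w)$. If $N(v)\ge Y/6$, Lemma 10 suffices.

Otherwise, let $u\in(v,w+1]$ be the first index with $N(u)\ge Y/2$. Using $u-1$ in (4) shows that $\kappa(u-v)>Y/2$. Put $u'=\min(u,12v)$.

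If $N(u')\ge Y/3$, apply Lemma 11 at $u'$. We have $\ell\le11v$, $\kappa(\ell)>Y/2$ and $N(u')-N(v)\ge Y/6$. Thus

$$5v\mathcal R\ge\frac{Y}{576\cdot11\cdot6}.$$

If $N(u')<Y/3$, then $u>12v$ and $N(u)-N(2v)\ge Y/6$. Also $\kappa(u)\ge\frac{11}{12}\kappa(u-v)\ge Y/6$. Lemma 12 gives $5v\mathcal R\ge Y/(1536\cdot6)$.

In every case, $\mathcal R\ge c_0B(v,w)$ with $c_0=5\cdot10^{-6}$. ∎

### B.3 Proof of Corollary 4

For $v=1$ we have $\rho_k=\phi_k$, which gives the first formula.

For the other upper bounds, use $N(u)\le Gu\|f_{u-1}\|$ in (4), with $v=u$ and $v=\lceil u/2\rceil$ respectively. In the second case, $\kappa(u-v+1)\le2\kappa(u)$.

For the lower bounds, (3) gives $\|f_k\|\le\rho_k+\rho_{k-v}+\cdots$, where the sum runs over nonnegative indices. With $u'=\lceil u/2\rceil$, it follows that

$$\frac{N(u)}v\ge\frac Gv\sum_{k=u-v}^{u-1}\|f_k\|\ge\frac G2\|f_{u'-1}\|,$$

because at least half of these indices are at least $u'-1$. It remains to note that

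$$\frac{\kappa(1)}u\ge\frac{\kappa(1)}{2u'},\qquad\frac{\kappa(u-v+1)}v\ge\frac{\kappa(u)}u\ge\frac{\kappa(u')}{4u'}.\qquad∎$$

### B.4 Proof of Corollary 5

For the first profile,

$$\rho_k=\sigma\sqrt{\min\{k+1,\ v,\ L,\ v+L-1-k\}}$$

when $0\le k\le v+L-1$, and $\rho_k=0$ afterwards. This expression is nonnegative and concave on $[-1,v+L-1]$. It attains its maximum $a/G$ at $k=\min(v,L)-1$. For $u\ge v$, the sum $N(u)$ therefore lies between $\frac a2\min(u,v+L-1)$ and $a\min(u,v+L-1)$.

With $\ell_0=w-v+1$, Theorem 1 gives

$$v\mathcal R\asymp av+\min_{1\le\ell\le\ell_0}\Big[\frac K\ell+a\min(\ell,L)\Big].$$

The bracket is at least $K/\ell_0$ and at least $\min\{\sqrt{Ka},La\}$. At $\ell=\ell_0$ it is at most $K/\ell_0+La$. At $\ell=\min\{\ell_0,\lceil\sqrt{K/a}\rceil\}$ it is at most $K/\ell_0+2\sqrt{Ka}+a$. This proves (5).

For the exponential profile, $\eta^{L-1}\ge\exp(-1)$ and $\eta^L\le\exp(-1/2)$. The profile is therefore at least $\exp(-1)$ times the first profile. It is at most the sum, over $j\ge0$, of the first profile delayed by $jL$ and scaled by $\exp(-j/2)$. As a function of the profile, $N(u)$ is monotone, homogeneous and subadditive, and a delay does not increase it. The two profiles thus have the same $N(u)$ up to absolute constants. ∎

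### B.5 Proof of Corollary 6

With $L=\infty$, formula (5) reads

$$\frac{\mathcal R(v,w)}K\asymp\frac1{v(w-v+1)}+\varepsilon v^{1/2}+\varepsilon^{1/2}v^{-3/4}.$$

For $v=1$, the infimum over $w$ has order $\varepsilon^{1/2}$.

For $v=w$, the last term is at most the geometric mean of the first two. Those two balance at $w\asymp\varepsilon^{-2/3}$, giving order $\varepsilon^{2/3}$.

For general $v$, the last two terms balance at $v\asymp\varepsilon^{-2/5}$, giving order $\varepsilon^{4/5}$. At $v=\lceil\varepsilon^{-2/5}\rceil$ and $w\ge2v$, the first term is at most $\varepsilon^{4/5}$. ∎

### B.6 Proof of Theorem 7

The proof of (9) uses regularity in $y$ only to bound the effect of revisions. With exact predictions there are none, so (9) with $u=w$ gives the upper bound. For the lower bound, start from $x_0=0$ and put $\ell=w-v+1$.

**Case $2v\le w$.** Let $F$ be the centered ball of radius $r=\beta/(20mw)$ in $\mathbb R^w$. Let $\omega_1,\dots,\omega_w$ be orthonormal, and extend the sequence by $\omega_{t+w}=-\omega_t$. Put

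$$\Lambda_t=\tfrac23\beta\,\omega_t,\qquad y_t=(\Lambda_t-\Lambda_{t+1})/m.$$

By summation by parts, the cost on $(a,b]$ from a fixed $x_a$ equals a constant plus

$$\sum_{t=a+1}^b\Big[\frac m2\|x_t\|_2^2+\beta\|\Delta x_t\|_2-\langle\Lambda_t-\Lambda_{b+1},\Delta x_t\rangle\Big]. \tag{12}$$

Consider a plan with $\tau\ge0$ and $b=\tau+w\le T$. At its first step, $\Lambda_t-\Lambda_{b+1}=\frac43\beta\omega_{\tau+1}$. At each later step, this vector has norm $\frac{2\sqrt2}3\beta$. Freezing the plan at its first action thus saves at least

$$\beta-\tfrac{2\sqrt2}3\beta-mwr>0$$

per unit of later movement. The plan is therefore a constant $p_\tau$.

Optimality among constant plans gives

$$\tfrac43\beta\,\omega_{\tau+1}=\mu p_\tau+\lambda,\qquad\|\lambda\|_2\le\beta,\qquad\mu\ge mw,$$

with $\mu=mw$ if $p_\tau$ is interior. The interior case is impossible because $mwr<\beta/3$, so $\|p_\tau\|_2=r$. The vector $\frac43\omega_{\tau+1}$ lies within distance one of the ray through $p_\tau$. Hence

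$$\langle\omega_{\tau+1},p_\tau\rangle\ge\frac{\sqrt7}4r.$$

The directions of three successive plans of one planner have nonpositive pairwise inner products, so their sum has norm at most $\sqrt3$. Adding the three inequalities and comparing each plan with the middle one gives

$$\|p_{\tau+v}-p_\tau\|_2+\|p_{\tau+2v}-p_{\tau+v}\|_2\ge\Big(\frac{3\sqrt7}4-\sqrt3\Big)r\ge\frac r4.$$

Away from the ends of the horizon, only one planner moves at each step, and CHC's increment at time $\tau+1$ is $(p_\tau-p_{\tau-v})/v$. Its total movement is therefore at least $rT/(8v)-O(1)$.

By (12) on $(0,T]$, CHC's excess over the zero trajectory is at least $\beta/3$ times its total movement, minus $O(1)$. This is at least $\beta^2T/(480mvw)-O(1)$. Since $w\le2\ell$, the claim follows.

**Case $2v>w$.** Now $\ell\le v$. Let $F=[0,r]$ with $r=\beta/(4m\ell)$, and put

$$y_t=\begin{cases}-3\beta/m,&t\equiv0\pmod{2\ell},\\ 3\beta/(2m),&t\equiv1\pmod{2\ell},\\0,&\text{otherwise.}\end{cases}$$

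Every plan vanishes at multiples of $2\ell$. Lowering an action $x$ to zero at such a time saves at least $3\beta x$ and adds at most $2\beta x$ in switching.

In local time, consider the $\ell$ plans whose windows end at $b=\ell,\dots,2\ell-1$. They belong to distinct planners. Each is issued at time $b-w\le0$ and commits through time $b-\ell+1\ge1$.

Since $mbr<\beta/2$, freezing such a plan at $x_1$ strictly improves it unless it is already constant on $[1,b]$. Up to an additive constant, the constant plan $x$ costs $\frac{mb}2x^2-\frac\beta2x$. This is strictly decreasing on $[0,r]$, so all these plans choose $r$.

CHC therefore has $x_1\ge\ell r/v$ and $x_0=x_{2\ell}=0$. Its excess over the zero trajectory in each period is at least

$$2\beta x_1-\tfrac32\beta x_1\ge\frac{\beta^2}{8mv}.$$

Dividing by the period $2\ell$ gives $\beta^2/(16mv\ell)$ per step, which proves the claim. ∎
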